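# A product theorem and tight lower bounds for converting convex-set CLTs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many multivariate central limit theorems assert that a distribution on $\mathbb R^k$ agrees with the standard Gaussian to within $\delta$ on every convex set. Valiant and Valiant instead proved central limit theorems in earthmover and statistical distance, expecting that a guarantee on convex sets could be used only at exponential cost. We determine this cost up to absolute constants, for every $k\ge6$ and every $\delta\in(0,1]$. Among distributions with mean 0 and identity covariance, the largest possible earthmover distance to the Gaussian is $\Theta(k^{1/4}\delta^{1/2}+k^{1/2}\delta)$. Among log-concave distributions, the largest possible statistical distance is $\Theta(\min\{1,k^{1/4}\delta^{1/2}\})$. In particular, for large $k$ there is a smooth, strongly log-concave distribution at statistical distance at least $0.99$ from the Gaussian that agrees with it to within $O(k^{-1/2})$ on every convex set.

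The lower bounds rest on a product theorem. If $M$ Gaussian blocks of fixed dimension are each altered inside a fixed cube, their errors on convex sets accumulate like $\sqrt M$ rather than $M$. The same method shows that rounding a Gaussian to $\mathbb Z^k$ changes the probability of any convex set by $O(\sqrt k/\sigma^2+\log^{3/2}(ek)/\sigma)$, where $\sigma^2$ is the least eigenvalue of its covariance. For spherical Gaussians with $\sigma\ge k^{1/4}$ this is tight except for the logarithm. We also show that $k$ independent $\mathrm{Bin}(n,\frac12)$ variables satisfy the convex-set central limit theorem exactly when $n/\sqrt k\to\infty$.

## 1 Introduction

A quantitative central limit theorem is only as useful as the tests it fools. In high dimension the traditional tests are indicators of convex sets, as in the theorems of Götze [12] and Bentkus [2]. The inputs accepted by an algorithm, however, need not form a convex set.

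Valiant and Valiant [20] met this difficulty in proving their $\Omega(n/\log n)$ lower bound for estimating entropy. They suggested that using Götze's theorem would involve cutting a set into many convex pieces, at exponential cost. They therefore proved two new theorems: one for bounded sums in earthmover distance, and one for generalized multinomial distributions in statistical distance. The second is deduced from the first using a unimodality property.

We ask how much of such results can be obtained, or improved, by way of convex sets. Suppose a distribution agrees with the standard Gaussian to within $\delta$ on convex sets. We show that bounded Lipschitz tests then have error $O(k^{1/4}\delta^{1/2})$, and that the same holds for all events if the distribution has a unimodal density. So the cost is only polynomial.

Our main result is that, in every dimension $k\ge6$, neither the factor $k^{1/4}$ nor the square root can be improved. This remains so when the first two moments match the Gaussian and, for statistical distance, when the density is strongly log-concave. Thus a convex-set bound of order $n^{-1/2}$, used as a black box, yields an earthmover bound of order $n^{-1/4}$ and no better. It cannot replace a direct argument such as that of [20].

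The examples are built in two steps. We first construct a function on $\mathbb R^6$ that oscillates at scale $1/N$ but has integral $O(N^{-2})$ over every convex set. We then use it to perturb each of $\lfloor k/6\rfloor$ independent Gaussian blocks. The main difficulty is to show that no convex set can collect the errors of all the blocks at once. Our product theorem does this, using the log-concavity of the marginals of a convex set and a bound on their total relative entropy.

The same argument applies to lattice distributions. It shows that the simplest generalized multinomial, a vector of independent fair binomials, is itself extremal over a wide range of parameters. It also shows that any central limit theorem with a discretized Gaussian as its target, such as Theorem 4 of [20], holds on convex sets for the continuous Gaussian at small additional cost.

### 1.1 Related Work

For $n$ independent centered vectors of length at most $\beta$, the earthmover bound of [20] is $O(\beta k\log n)$. After improvements in [21, 10], Fang, Su, Wang and Wang [11] obtained $4\beta\sqrt k$, which matches the lattice lower bound of Zhai [21]. The theorem for generalized multinomials was sharpened in [6, 9].

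Passing from earthmover distance *to* convex sets is well understood. Ball's bound on Gaussian surface area [1] gives $\delta=O(k^{1/8}d_W^{1/2})$; see [21, 15]. Meckes and Meckes [14] compare several other metrics on log-concave measures.

In our direction, the closest work is on the discrepancy of point sets in a cube of fixed dimension. Schmidt [18] showed that $N$ points have discrepancy $\Omega(N^{-2/(k+1)})$ on convex sets, and Stute [19] showed that random points nearly attain this for $k\ge3$. These examples have earthmover distance about $\delta^{(k+1)/(2k)}$. They do not reach the exponent $1/2$ in any fixed dimension, and they do not identify the dependence on $k$.

For sums of $n$ vectors with independent standardized coordinates and bounded fourth moments, Zhilova [22, Theorem 1.5] proves the convex-set bound $O(\sqrt{k/n})$ and shows that it is attained by a suitable coordinate law. This is the best earlier bound we know for fair binomials, and it requires $n\gg k$. We show that the threshold for fair binomials is $n\gg\sqrt k$. For rounding a Gaussian, a direct application of [1] gives $O(k^{3/4}/\sigma)$.

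Several of our ingredients are borrowed:

- Pausinger and Svane [16] control the integration error of smooth functions by convex discrepancy.
- Slicing log-concave densities along level sets is standard in density estimation [5].
- Chaining over convex sets is classical; we use the entropy bound of [4].
- Lindeberg replacement in random order appears in [8].
- Our use of relative entropy follows the proof of Chang's inequality in [13], and is close in spirit to the convex influences of [7].

### 1.2 Outline

Section 2 states three upper bounds, which are proved in Appendices A, B and C. Section 3 states and proves the lower bounds. We do not determine the conversion cost for $k\le5$, or the correct power of the logarithm in Theorem 3.

### 1.3 Definitions and Examples

We write $\gamma_k$ for the standard Gaussian on $\mathbb R^k$ and $\varphi_k$ for its density, dropping the subscript when it is clear. We write $\mu(h)=\int h\,d\mu$. The letters $c,C$ denote positive absolute constants, and $C_m$ depends only on $m$. Their values may change between occurrences.

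**Definition 1.** *The* convex distance *$d_{cvx}(\mu,\nu)$ is the supremum of $|\mu(K)-\nu(K)|$ over convex Borel sets $K\subseteq\mathbb R^k$. The* statistical distance *$D_{tv}$ is the same supremum over all Borel sets. The* earthmover distance *$d_W$ is the supremum of $|\mu(h)-\nu(h)|$ over 1-Lipschitz functions $h$. The* clipped earthmover distance *$\bar d_W\le d_W$ is the supremum over those 1-Lipschitz $h$ with $|h|\le k^{1/4}$.*

Convex distance is affinely invariant. By Fubini's theorem, it does not increase when the same independent coordinates are appended to both distributions.

**Definition 2.** *A density $f$ is* unimodal *if $\{f\ge t\}$ is convex for every $t>0$. Every log-concave density is unimodal.*

**Definition 3.** *A* generalized multinomial *is the law of a sum of independent vectors with values in $\{0,e_1,\dots,e_k\}$. One example is $\mathrm{Bin}_{n,k}$, the law of $k$ independent $\mathrm{Bin}(n,\frac12)$ variables. We write $\mathcal N^{disc}(z,\Sigma)$ for the law of the point of $\mathbb Z^k$ nearest to a sample from $\mathcal N(z,\Sigma)$.*

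The first example shows what clipping removes.

**Example 4.** *Let $G\sim\gamma_k$. Independently, let $\xi$ equal $0$ or $\sqrt2$ with probability $\delta/2$ each, and $1$ otherwise. The law $\mu$ of $\xi G$ has mean 0, identity covariance and $d_{cvx}(\mu,\gamma)\le\delta$. The test $h(x)=|x|$ gives $d_W(\mu,\gamma)\ge(1-2^{-1/2})\delta\,E|G|\ge c\sqrt k\,\delta$.*

The second shows that a product theorem needs a hypothesis on the tails.

**Example 5.** *Let $\nu$ be the mixture of $\gamma_1$, with weight $1-\kappa$, and a point mass at $x$. Then $d_{cvx}(\nu,\gamma_1)\le\kappa$. As $x\to\infty$, the cube $[-x/2,x/2]^M$ separates $\nu^{\otimes M}$ from $\gamma_M$ by an amount tending to $1-(1-\kappa)^M$. For small $\kappa$ this is about $M\kappa$.*

## 2 Three Upper Bounds

### 2.1 Converting a Convex-Set Bound (See Appendix A)

Up to error $\epsilon$, a Lipschitz function is the difference of $|x|^2/\epsilon$ and a convex function. Under the Gaussian, $|x|^2$ fluctuates by about $\sqrt k$. Integrating over sublevel sets therefore gives error about $\epsilon+\delta\sqrt k/\epsilon$, which explains the following rate.

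**Theorem 1.** *Let $0<\delta\le1$, and let $\mu$ be a distribution on $\mathbb R^k$ with $d_{cvx}(\mu,\gamma)\le\delta$. Then:*

1. *$\bar d_W(\mu,\gamma)\le Ck^{1/4}\delta^{1/2}$.*
2. *If $\mu(|x|^2)\le k$, then $d_W(\mu,\gamma)\le C(k^{1/4}\delta^{1/2}+k^{1/2}\delta)$.*
3. *If $\mu$ has a unimodal density, then $D_{tv}(\mu,\gamma)\le Ck^{1/4}\delta^{1/2}$.*

### 2.2 A Product Theorem for Convex Distance (See Appendix B)

The next theorem is the main tool for our lower bounds. Its factors may be singular, and need not be close to Gaussian in statistical distance.

**Theorem 2.** *Let $\nu_1,\dots,\nu_M$ be distributions on $\mathbb R^m$ that agree with $\gamma_m$ outside $[-1,1]^m$ and satisfy $d_{cvx}(\nu_i,\gamma_m)\le\kappa$. Then*
$$d_{cvx}(\nu_1\otimes\dots\otimes\nu_M,\ \gamma_{mM})\le C_m\,\kappa\sqrt M .$$

### 2.3 A Convex-Set CLT for Lattice Distributions (See Appendix C)

**Theorem 3.** *Let*
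$$\mathcal E(k,\sigma)=\frac{\sqrt k}{\sigma^2}+\frac{\log^{3/2}(ek)}{\sigma}.$$

1. *If $\Sigma$ has least eigenvalue $\sigma^2>0$, then $d_{cvx}(\mathcal N^{disc}(z,\Sigma),\mathcal N(z,\Sigma))\le C\,\mathcal E(k,\sigma)$ for every $z\in\mathbb R^k$.*
2. *The convex distance from $\mathrm{Bin}_{n,k}$ to the Gaussian with the same mean and covariance is at most $C\,\mathcal E(k,\sqrt n/2)$.*

In particular, every generalized multinomial $P$ with mean $z$ and nonsingular covariance $\Sigma$ satisfies
$$d_{cvx}(P,\mathcal N(z,\Sigma))\le D_{tv}(P,\mathcal N^{disc}(z,\Sigma))+C\,\mathcal E(k,\sigma).$$

## 3 Lower Bounds for Conversion

In this section we use Theorem 2 to show that all three parts of Theorem 1 are tight.

**Theorem 4.** *For every $k\ge6$ and $0<\delta\le1$ there are distributions $\mu_1,\mu_2,\mu_3$ on $\mathbb R^k$, each with mean 0, identity covariance and $d_{cvx}(\mu_i,\gamma)\le\delta$, such that:*

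1. *$\bar d_W(\mu_1,\gamma)\ge ck^{1/4}\delta^{1/2}$.*
2. *$d_W(\mu_2,\gamma)\ge c(k^{1/4}\delta^{1/2}+k^{1/2}\delta)$.*
3. *$\mu_3$ has a smooth density $e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq\frac32I$, and*
$$D_{tv}(\mu_3,\gamma)\ge\max\left\{c\min\{1,k^{1/4}\delta^{1/2}\},\ 1-2e^{-c\sqrt k\,\delta}\right\}.$$

We begin with a single block. Let $Q=[0,1]^6$.

**Fact 6** (Bronshtein [4]). *For $0<r\le1$, the nonempty compact convex subsets of $Q$ have an $r$-net in the Hausdorff metric of size at most $\exp(Cr^{-5/2})$.*

**Definition 7.** *Fix a nonzero smooth function $\psi$, supported in the interior of $Q$, that integrates to zero against every polynomial of degree at most 2. A third partial derivative of a bump function will do. Scale it so that $|\psi|$, $|\nabla\psi|$ and $\|\nabla^2\psi\|$ are at most 1. For an integer $N\ge1$ and signs $s_z=\pm1$, let*
$$g(x)=\sum_{z\in\{0,\dots,N-1\}^6}s_z\,\psi(Nx-z).$$

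The summands have disjoint supports. Hence $|g|\le1$, $|\nabla g|\le N$ and $\|\nabla^2g\|\le N^2$. Also $\int g^2=\int\psi^2$ and $\int|g|=\int|\psi|$.

**Lemma 8.** *The signs can be chosen so that $|\int_Kg|\le CN^{-2}$ for every convex $K\subseteq\mathbb R^6$.*

*Proof.* It suffices to consider nonempty compact convex $K\subseteq Q$. Let $\omega(K)$ be the vector with entries $\int_K\psi(Nx-z)\,dx$, so that $\int_Kg=\langle s,\omega(K)\rangle$. We have $\|\omega(K)\|_2\le N^{-3}$.

A convex subset of a cube of side $\ell$ has surface area at most $12\ell^5$. Apply this to the parallel bodies of $K$, intersected with the cube, and use the coarea formula. It follows that $\{x:0<\operatorname{dist}(x,K)\le r\}$ meets the cube in volume at most $12r\ell^5$.

Now let $K,K'$ be at Hausdorff distance at most $r$. Taking $\ell=1$ and $\ell=1/N$ gives
$$\|\omega(K)-\omega(K')\|_1\le24r,\qquad\|\omega(K)-\omega(K')\|_\infty\le24rN^{-5}.$$
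Therefore $\|\omega(K)-\omega(K')\|_2\le24rN^{-5/2}$.

Let $L$ be the least integer with $2^L\ge N^2$. For $0\le l\le L$, let $K_l$ be a nearest point to $K$ in the $2^{-l}$-net of Fact 6. Write
$$\omega(K)=\omega(K_0)+\sum_{l=1}^L\big(\omega(K_l)-\omega(K_{l-1})\big)+\big(\omega(K)-\omega(K_L)\big).$$
As $K$ varies, the $l$th increment takes at most $\exp(C2^{5l/2})$ values, each of Euclidean norm at most $C2^{-l}N^{-5/2}$.

Choose the signs independently and uniformly. For $P$ vectors of norm at most $\lambda$, the expected maximum of $|\langle s,\cdot\rangle|$ is at most $\lambda\sqrt{2\log(2P)}$. Bounding the last term by its $\ell_1$ norm, we obtain
$$E\sup_K\Big|\int_Kg\Big|\le CN^{-3}+CN^{-5/2}\sum_{l=1}^L2^{l/4}+C2^{-L}\le CN^{-2}.\qquad\square$$

From now on $g$ has these signs. We place a copy of it in each block.

**Definition 9.** *Let $M=\lfloor k/6\rfloor$ and $0<b\le b_0:=\frac12\min_Q\varphi_6$. Let $\nu$ have density $\varphi_6+bg$, and set $\mu_{b,N}=\nu^{\otimes M}\otimes\gamma_{k-6M}$.*

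**Claim 10.** *The distribution $\mu_{b,N}$ has mean 0 and identity covariance. For an absolute constant $C_0$,*
$$d_{cvx}(\mu_{b,N},\gamma_k)\le C_0\sqrt k\,bN^{-2}.$$

*Proof.* The moments of $g$ of degree at most 2 vanish, which gives the first assertion. The measure $\nu$ agrees with $\gamma_6$ outside $Q$, and $d_{cvx}(\nu,\gamma_6)\le CbN^{-2}$ by Lemma 8. Apply Theorem 2. $\square$

To bound statistical distance from below, we will count the blocks on which $g$ is positive.

**Fact 11.** *If $0<p_0\le p<p+\eta\le\frac12$, then the statistical distance between $\mathrm{Bin}(M,p)$ and $\mathrm{Bin}(M,p+\eta)$ is at least $c(p_0)\min\{1,\eta\sqrt M\}$. It is also at least $1-2e^{-\eta^2M/2}$.*

*Proof.* Let $l=\lfloor(M-1)p\rfloor$. The derivative of $\Pr[\mathrm{Bin}(M,q)>l]$ in $q$ is $M\Pr[\mathrm{Bin}(M-1,q)=l]$. By Stirling's formula this is at least $c(p_0)\sqrt M$ for $p\le q\le\min\{\frac12,p+M^{-1/2}\}$. Integrating gives the first bound. The second is Hoeffding's inequality at the threshold $(p+\eta/2)M$. $\square$

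*Proof of Theorem 4.* For part 1, take $N=\lceil k^{1/4}\delta^{-1/2}\rceil$, $b=\min\{b_0,1/C_0\}$ and $\mu_1=\mu_{b,N}$. Claim 10 gives $d_{cvx}(\mu_1,\gamma)\le\delta$. Write $x_1,\dots,x_M\in\mathbb R^6$ for the blocks of $x$, and let
$$h(x)=\frac1{N\sqrt M}\sum_{i=1}^Mg(x_i).$$
Then $|\nabla h|\le1$ and $|h|\le\sqrt M/N\le k^{1/4}$. Moreover,
$$\mu_1(h)-\gamma(h)=\frac{b\sqrt M}{N}\int\psi^2\ge ck^{1/4}\delta^{1/2}.$$

For part 2, take whichever of $\mu_1$ and the distribution of Example 4 is farther from $\gamma$ in $d_W$.

For part 3, take $N=\lceil(\sqrt k/\delta)^{1/4}\rceil$, $b=b_1N^{-2}$ and $\mu_3=\mu_{b,N}$, where $b_1\le\min\{b_0,1/C_0\}$ is a small absolute constant. Claim 10 gives $d_{cvx}(\mu_3,\gamma)\le\sqrt kN^{-4}\le\delta$.

The function $q=bg/\varphi_6$ and its first two derivatives are bounded by $Cb_1$. So for small $b_1$, the Hessian of $\log(1+q)$ has norm at most $\frac12$. Up to an additive constant, $V(x)=|x|^2/2-\sum_i\log(1+q(x_i))$. Its Hessian is block diagonal, and the bounds on $\nabla^2V$ follow.

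Finally let $A=\{g>0\}$. Its volume is at least the smaller of the volumes of $\{\psi>0\}$ and $\{\psi<0\}$, so $\gamma_6(A)\ge c$. Also
$$\nu(A)=\gamma_6(A)+\frac b2\int|\psi|,\qquad\nu(A)\le\nu(Q)=\gamma_6(Q)\le\tfrac12 .$$
The number of blocks lying in $A$ is binomial under both $\gamma$ and $\mu_3$. Since $b\sqrt M\ge ck^{1/4}\delta^{1/2}$, Fact 11 gives both bounds. $\square$

We finish with lattice distributions, where Theorems 1 and 3 establish each other's tightness. The test function is the distance to the lattice, as in [21].

**Theorem 5.** *Let $\sigma\ge\frac12$ and $z\in\mathbb R^k$. Let $X$ be any random vector in $\mathbb Z^k$, and let $\mu$ be the law of $(X-z)/\sigma$. Then*
$$\bar d_W(\mu,\gamma)\ge c\min\Big\{k^{1/4},\frac{\sqrt k}\sigma\Big\},\qquad d_{cvx}(\mu,\gamma)\ge c\min\Big\{1,\frac{\sqrt k}{\sigma^2}+\frac1\sigma\Big\}.$$
*In particular, when $\mu$ is the standardization of $\mathrm{Bin}_{n,k}$:*

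1. *Along any sequence of pairs $(n,k)$, we have $d_{cvx}(\mu,\gamma)\to0$ if and only if $n/\sqrt k\to\infty$.*
2. *If $\sqrt k\le n\le k/\log^3(ek)$, then $\delta:=d_{cvx}(\mu,\gamma)=\Theta(\sqrt k/n)$ and $\bar d_W(\mu,\gamma)=\Theta(k^{1/4}\delta^{1/2})$.*

*Proof.* Let $a=1/\sigma\le2$. The measure $\mu$ is supported on a translate $\Lambda$ of $a\mathbb Z^k$. Each coordinate of $G\sim\gamma_k$ is at distance at least $a/4$ from its grid with probability at least $\varphi_1(2)$. By Markov's inequality, with probability at least $c$ this happens in at least $ck$ coordinates. The test $h(x)=\min\{\operatorname{dist}(x,\Lambda),k^{1/4}\}$ now gives the first bound.

Part 1 of Theorem 1 turns this into $d_{cvx}(\mu,\gamma)\ge c\min\{1,\sqrt k/\sigma^2\}$. An open slab between consecutive lattice hyperplanes near the origin gives $d_{cvx}(\mu,\gamma)\ge c/\sigma$.

For $\mathrm{Bin}_{n,k}$ we have $\sigma=\sqrt n/2$, and the upper bounds come from Theorems 3 and 1. Here we use that $\log^{3/2}(ek)/\sqrt n$ is always at most $C(\sqrt k/n)^{1/2}$, and is at most $\sqrt k/n$ when $n\le k/\log^3(ek)$. $\square$

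## References

[1] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 10, 1993.

[2] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference*, 113, 2003.

[3] S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory*, 57, 2011.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 17, 1976.

[5] T. Carpenter, I. Diakonikolas, A. Sidiropoulos, and A. Stewart. Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. In *COLT*, 2018.

[6] C. Daskalakis, A. De, G. Kamath, and C. Tzamos. A size-free CLT for Poisson multinomials and its applications. In *STOC*, 2016.

[7] A. De, S. Nadimpalli, and R. Servedio. Convex influences. In *ITCS*, 2022.

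[8] H. Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.*, 48, 2020.

[9] I. Diakonikolas, D. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *STOC*, 2016.

[10] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48, 2020.

[11] X. Fang, Z.-Y. Su, J. Wang, and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

[12] F. Götze. On the rate of convergence in the multivariate CLT. *Ann. Probab.*, 19, 1991.

[13] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28, 2014.

[14] E. Meckes and M. Meckes. On the equivalence of modes of convergence for log-concave measures. In *Geometric Aspects of Functional Analysis*, 2014.

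[15] I. Nourdin, G. Peccati, and X. Yang. Multivariate normal approximation on the Wiener space: new bounds in the convex distance. *J. Theoret. Probab.*, 35, 2022.

[16] F. Pausinger and A. M. Svane. A Koksma–Hlawka inequality for general discrepancy systems. *J. Complexity*, 31, 2015.

[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[18] W. M. Schmidt. Irregularities of distribution IX. *Acta Arith.*, 27, 1975.

[19] W. Stute. Convergence rates for the isotrope discrepancy. *Ann. Probab.*, 5, 1977.

[20] G. Valiant and P. Valiant. A CLT and tight lower bounds for estimating entropy. *ECCC*, Report 179, 2010.

[21] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 170, 2018.

[22] M. Zhilova. Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106, 2026.

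## A Converting a Convex-Set Bound

To avoid a logarithmic loss, we work at a coarser scale where the Gaussian has less mass. Put
$$T(x)=\frac{|x|^2-k}{\sqrt k},\qquad R=(k/\delta)^{1/4},\qquad\epsilon_j=2^{3j/2}k^{1/4}\delta^{1/2}.$$
Let $J$ be the least integer with $4^J\ge1/\delta$. Define $A_0=\{|T|\le1\}$, $A_j=\{2^{j-1}<|T|\le2^j\}$ for $1\le j\le J$, and $A_\infty=\{|T|>2^J\}$.

For $j\le J$, the indicator of $A_j$ is a signed sum of at most four indicators of balls. Since $\gamma(T^2)=2$, Chebyshev's inequality and the hypothesis give
$$(\mu+\gamma)(A_j)\le C4^{-j},\qquad(\mu+\gamma)(A_\infty)\le C\delta .$$
Since $J+1\le C\delta^{-1/4}$, our choices also give
$$\sum_{j=0}^J\Big(\epsilon_j4^{-j}+\frac{\delta\,2^j\sqrt k}{\epsilon_j}+\delta R\Big)\le Ck^{1/4}\delta^{1/2}.\tag{1}$$

**Lemma 12.** *If $j\le J$, and $\phi$ is convex on $\mathbb R^k$ with $|\phi|\le\lambda$ on $A_j$, then $|\int_{A_j}\phi\,d(\mu-\gamma)|\le12\delta\lambda$.*

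*Proof.* For every convex $K$ we have $|(\mu-\gamma)(A_j\cap K)|\le4\delta$. On $A_j$ we have $\phi=\lambda-\int_{-\lambda}^{\lambda}1\{\phi\le s\}\,ds$. Integrate this identity against $\mu-\gamma$. $\square$

*Proof of Theorem 1.* **Part 1.** We prove the bound for every 1-Lipschitz $h$ with $|h|\le R$. The Moreau envelope
$$h_j(x)=\inf_y\big(h(y)+|x-y|^2/\epsilon_j\big)$$
satisfies $|h_j|\le R$ and $|h_j-h|\le\epsilon_j/4$. Both $(|x|^2-k)/\epsilon_j$ and $(|x|^2-k)/\epsilon_j-h_j$ are convex, the latter being a supremum of affine functions. On $A_j$, both have absolute value at most $2^j\sqrt k/\epsilon_j+R$. Lemma 12 gives
$$\Big|\int_{A_j}h\,d(\mu-\gamma)\Big|\le C\epsilon_j4^{-j}+24\delta\big(2^j\sqrt k/\epsilon_j+R\big).$$
The set $A_\infty$ contributes at most $C\delta R$. Sum over $j$ and use (1).

**Part 2.** Let $h$ be 1-Lipschitz with $\gamma(h)=0$, so that $|h(x)|\le|x|+\sqrt k$. Part 1 handles the truncation of $h$ to $[-R,R]$. It remains to bound the integral of $|h|$ over $U=\{|h|>R\}$ under each measure. Gaussian concentration gives $\gamma(|h|>R/2)\le2e^{-R^2/8}\le C\delta$.

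We claim that $\mu(U)\le C\delta$ as well. The annulus $S=\{x:\big||x|^2-k\big|\le R^2/8\}$ satisfies $(\mu+\gamma)(S^c)\le C\delta$. Let $K$ be the convex hull of $F=S\cap\{|h|\le R/2\}$. If $x\in S\cap K$, then some $y\in F$ has $\langle y,x\rangle\ge|x|^2$. Hence
$$|x-y|^2\le|y|^2-|x|^2\le R^2/4,$$
and so $x\notin U$. It follows that $\mu(U\cap S)\le\mu(S\setminus K)\le\gamma(S\setminus K)+4\delta\le C\delta$, proving the claim.

For $\lambda\in\{\mu,\gamma\}$, the second moment assumption now gives
$$\int_U|x|^2d\lambda\le k-\int_{U^c}|x|^2d\lambda\le\int_0^\infty\min\{C\delta,\gamma(|x|^2>s)\}\,ds\le C(\delta k+\sqrt{\delta k}),$$
where the last step is Chebyshev's inequality. By Cauchy–Schwarz, $\int_U|h|\,d\lambda\le C(\sqrt k\,\delta+k^{1/4}\delta^{3/4})$.

**Part 3.** Let $f$ be the density of $\mu$. Cut each $A_j$, $j\le J$, into at most $2^j\sqrt k/\epsilon_j+2$ annuli on which $|x|^2$ varies by at most $2\epsilon_j$. For such an annulus $S$, put $t=\inf_S\varphi$ and $K=\{f\ge t\}$.

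On $S\cap K$ we have $(\varphi-f)_+\le\varphi-t\le\epsilon_j\varphi$. On $S\setminus K$ we have $f<\varphi$. Thus
$$\int_S(\varphi-f)_+\le\epsilon_j\gamma(S)+(\gamma-\mu)(S\setminus K)\le\epsilon_j\gamma(S)+4\delta .$$
Sum over the annuli, add $\gamma(A_\infty)$, and use (1). $\square$

## B A Product Theorem for Convex Distance

We replace the Gaussian blocks one at a time, in random order. Each step is governed by the following functions.

**Definition 13.** *Let $K\subseteq(\mathbb R^m)^j$ be nonempty, open and convex. Its $i$th* profile *$u_i(y)$ is the probability of lying in $K$ when block $i$ equals $y$ and the other blocks are independent standard Gaussians. Put $p=\gamma(K)>0$, $v_i=u_i/p$ and $D_i=\gamma_m(v_i\log v_i)$.*

By Prékopa's theorem [17] that marginals of log-concave functions are log-concave, each profile is log-concave. Note that $\gamma_m(v_i)=1$.

**Lemma 14.** *Let $\mathcal V$ be a set of distributions on $\mathbb R^m$. Suppose that, for each $j$, the profiles of every nonempty open convex subset of $(\mathbb R^m)^j$ satisfy*
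$$\sum_{i=1}^j\sup_{\nu\in\mathcal V}|\nu(u_i)-\gamma_m(u_i)|\le\beta_j .$$
*Then every product of $M$ members of $\mathcal V$ is within convex distance $\sum_{j=1}^M\beta_j/j$ of $\gamma_{mM}$.*

*Proof.* Boundaries of convex sets have Gaussian measure zero. By passing to interiors and to small open neighborhoods, it therefore suffices to test open convex sets $K$.

Let $S$ be a uniformly random $j$-subset of the blocks. Let $P_j$ be the probability of $K$ when the blocks in $S$ are Gaussian and the others have their given laws. We must bound $|P_0-P_M|$.

Deleting a uniformly random element of $S$ gives a uniformly random $(j-1)$-subset. Condition on $S$ and on the blocks outside it. The corresponding section of $K$ is open and convex. If it is empty, it contributes nothing. Otherwise, replacing a random one of its $j$ blocks changes its probability by at most $\beta_j/j$ on average. Hence $|P_j-P_{j-1}|\le\beta_j/j$. $\square$

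The next lemma shows that the profiles share one entropy budget, and that each profile is small if the others use much of it.

**Lemma 15.** *We have $\sum_iD_i\le\log(1/p)$. Moreover, for every $i$ and $y$,*
$$u_i(y)\le\exp\Big(m+\frac{|y|^2}2-\sum_{l\ne i}D_l\Big).$$

*Proof.* The Gaussian conditioned on $K$ has relative entropy $\log(1/p)$, and its block marginals have relative entropies $D_i$. The first claim is the superadditivity of relative entropy with respect to a product measure.

For the second, we use the bound $\log\rho(y)\le m+\int\rho\log\rho$ for log-concave densities $\rho$ on $\mathbb R^m$ [3]. To recall its proof, log-concavity gives, for $0<t<1$,
$$\rho(y)^{1-t}\int\rho^t\le\int\rho(tx+(1-t)y)\,dx=t^{-m}.$$
Jensen's inequality gives $\log\int\rho^t\ge(t-1)\int\rho\log\rho$. Combine the two, divide by $1-t$, and let $t\to1$.

For $\rho=v_i\varphi_m$ we have $\int\rho\log\rho\le D_i+\log\varphi_m(0)$. Hence $\log v_i(y)\le m+|y|^2/2+D_i$. Exponentiate and multiply by $p\le\exp(-\sum_lD_l)$. $\square$

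A profile that uses little entropy is nearly constant on a fixed cube.

**Lemma 16.** *There is $d_m>0$ with the following property. If $v$ is log-concave on $\mathbb R^m$, $\gamma_m(v)=1$ and $D:=\gamma_m(v\log v)\le d_m$, then $|v-1|\le C_m\sqrt D$ on $[-1,1]^m$.*

*Proof.* Pinsker's inequality gives $\gamma_m(|v-1|)\le\sqrt{2D}$. By Markov's inequality, for a suitable $s=C_m\sqrt D$ the set $U=\{x\in[-3,3]^m:|v(x)-1|>s\}$ has volume at most $\frac12$. Choose $d_m$ so that $s\le\frac12$.

Fix $y\in[-1,1]^m$. The points $z\in[-1,1]^m$ for which one of $y-z$, $y+z$, $y+2z$ lies in $U$ have volume at most $\frac32<2^m$. For any other $z$ in this cube, log-concavity gives
$$1-s\le\sqrt{v(y-z)v(y+z)}\le v(y)\le\frac{v(y+z)^2}{v(y+2z)}\le\frac{(1+s)^2}{1-s}\le1+7s.\qquad\square$$

*Proof of Theorem 2.* Let $\nu$ be one of the factors, and let $\operatorname{osc}u$ denote the oscillation of $u$ on $[-1,1]^m$. The signed measure $\nu-\gamma_m$ is supported on this cube and has total mass zero. The superlevel sets of a profile are convex, so
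$$|\nu(u_i)-\gamma_m(u_i)|=\Big|\int_0^1(\nu-\gamma_m)\{u_i>r\}\,dr\Big|\le\kappa\operatorname{osc}u_i .$$

By Lemmas 16 and 15, the profiles with $D_i\le d_m$ have total oscillation at most
$$C_m\,p\sum_i\sqrt{D_i}\le C_m\,p\sqrt{j\log(1/p)}\le C_m\sqrt j .$$
Suppose there are $s$ other profiles. By Lemma 15, their total oscillation is at most $s\,e^{3m/2-(s-1)d_m}\le C_m$.

Thus Lemma 14 applies with $\beta_j=C_m\kappa\sqrt j$. Since $\sum_{j\le M}j^{-1/2}\le2\sqrt M$, the theorem follows. $\square$

## C A Convex-Set CLT for Lattice Distributions

Here $m=1$, and two refinements are needed. First, the perturbation extends into the tails. Second, a grid of spacing $a$ has error of order $a$ on intervals, whereas we want $a^2$ in front of $\sqrt k$. We will show that a profile incurs an error of order $a$ only where it falls steeply, and that such a fall is expensive in entropy.

Let $w(x)=e^{|x|}\varphi(x)$. For $t,s\ge0$ we have
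$$w(t+s)\le w(t)\,e^{s-s^2/2}.\tag{2}$$

**Definition 17.** *For $0<a\le1$, an* $a$-comb *is a distribution $\nu$ on a translate of $a\mathbb Z$ such that $|\nu(\{x\})-a\varphi(x)|\le Ba^3w(x)$ at every point $x$ of that translate. Here $B$ is an absolute constant large enough for the next lemma.*

**Lemma 18.** *A standard normal rounded to a translate of $a\mathbb Z$, with $a\le1$, is an $a$-comb. For $n\ge4$, the standardized $\mathrm{Bin}(n,\frac12)$ distribution is an $a$-comb with $a=2/\sqrt n$.*

*Proof.* The first claim is the error bound for the midpoint rule, since $|\varphi''(y)|\le Cw(x)$ when $|y-x|\le\frac12$.

For the second, put $\pi_l=2^{-n}\binom nl$ and $x_l=(2l-n)/\sqrt n$. By symmetry we may assume $l\ge l_0=\lceil n/2\rceil$. For $l<n$,
$$\frac{\pi_{l+1}}{\pi_l}=\frac{1-s_l}{1+s_l},\qquad s_l=\frac{2l+1-n}{n+1}=\frac n{n+1}\cdot\frac{x_{l+1}^2-x_l^2}4 .$$
Let $\vartheta(s)=\log\frac{1+s}{1-s}-2s\ge0$. Stirling's formula at $l_0$ and telescoping give, for $l\le n$,
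$$\log\frac{\pi_l}{a\varphi(x_l)}=O(1/n)+\frac{x_l^2}{2(n+1)}-\sum_{l_0\le i<l}\vartheta(s_i).$$
Thus $\pi_l\le Ca\varphi(x_l)$, and this also holds for $l>n$, where $\pi_l=0$. That suffices when $x_l^4>n/16$.

Otherwise the sum has at most $x_l\sqrt n/2$ terms. Each has $s_i\le x_l/\sqrt n\le\frac12$ and $\vartheta(s_i)\le Cs_i^3$. So the right side is $O((1+x_l^4)/n)$, which suffices. $\square$

Fix an $a$-comb $\nu$ and let $\Delta=\nu-\gamma_1$. The reflection of a comb is a comb, so estimates on the right half-line apply on the left as well.

**Lemma 19.** *Let $t\ge0$, and let $H$ be $(t,\infty)$ or $[t,\infty)$. Then*
$$|\Delta(H)|\le a\varphi(t)+Ca^2w(t),\qquad\big|\Delta\big((x-t)_+\big)\big|\le Ca^2w(t).$$

*Proof.* By (2), replacing each mass $\nu(\{x\})$ by $a\varphi(x)$ changes either quantity by at most $Ca^2w(t)$. What remains are errors of Riemann sums. The first is at most $a\varphi(t)$, because $\varphi$ decreases on $H$. By the trapezoid rule, the second is at most $a^2$ times the total variation of the derivative of $(x-t)_+\varphi(x)$. This variation is at most $C(1+t)^2\varphi(t)\le Cw(t)$. $\square$

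**Lemma 20.** *There is an absolute $d_0>0$ with the following property. If $v$ is log-concave on $\mathbb R$, $\gamma(v)=1$ and $D:=\gamma(v\log v)\le d_0$, then for every $L\ge1$,*
$$|\Delta(v)|\le Ca^2\sqrt D+Ca\big(D\sqrt L+e^{-L}\big).$$

*Proof.* Since $\Delta(1)=0$, by reflection it suffices to bound $\Delta(f)$ for $f=(v-v(0))1_{(0,\infty)}$. Write $v=e^{-V}$ with $V$ convex. Derivatives are right derivatives.

Lemma 16 gives $|V|\le C\sqrt D$ on $[-1,1]$, and hence $|V'|\le C\sqrt D$ on $[0,\frac12]$. Choose $d_0$ so that both bounds are at most $\frac12$. Then for $x\ge0$,
$$V'(x)\ge-C\sqrt D\ge-\tfrac12\ \text{ where $V$ is finite},\qquad v(x)\le2e^{x/2}.\tag{3}$$
We also use the standard inequality $\gamma((\sqrt v-1)^2)\le D$.

*The cost of a steep fall.* Let $[0,t)$ be the largest interval on which $V$ is finite and $V'(x)\le1+x$. Then $t\ge\frac12$. If $t=\infty$, all boundary terms at $t$ below are zero, and we set $\theta=0$. Otherwise put
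$$v_t=v(t-),\qquad\theta=(1+v_t)\varphi(t).$$
By convexity of $V$, the function $v$ is nonincreasing on $[t,\infty)$ and satisfies $v(x)\le v_te^{-(1+t)(x-t)}$ there. We claim that
$$\theta\le C\min\{(1+t)D,\ e^{-t^2/4}\}.\tag{4}$$

The second bound follows from (3). For the first, let $\ell=1/(1+t)$.

- If $v_t\le100$, then $v\le\frac14$ and $\varphi\ge c\varphi(t)$ on $[t+6\ell,t+7\ell]$.
- If $v_t>100$, then (3) gives $v\ge v_t/2$ on $[t-\ell/2,t)$, where $\varphi\ge\varphi(t)$.

In both cases $\gamma((\sqrt v-1)^2)\ge c\ell\theta$, which proves (4).

Taking the geometric mean of the two bounds in (4) gives the first inequality below. Comparing $t$ with $2\sqrt L$ gives the second:
$$(1+t)e^t\theta\le C\sqrt D,\qquad\theta\le C\big(D\sqrt L+e^{-L}\big).\tag{5}$$

*Beyond $t$.* Write $f=f_1+f_2$ with $f_2=(v-v_t)1_{[t,\infty)}$. The function $-f_2$ is nondecreasing, with values in $[0,v_t]$. Its nonempty superlevel sets at positive levels are half-lines inside $[t,\infty)$. Lemma 19 and (2) give
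$$|\Delta(f_2)|\le a\theta+Ca^2e^t\theta.\tag{6}$$

*Before $t$.* The function $f_1$ is continuous, vanishes on $(-\infty,0]$ and is constant on $[t,\infty)$. Thus $f_1(x)=\int(x-s)_+\,df_1'(s)$, and Lemma 19 gives
$$|\Delta(f_1)|\le Ca^2\int w\,|df_1'|.\tag{7}$$

On $(0,t)$ we have $dv'=v(V')^2dx-v\,dV'$, where $dV'\ge0$ and $|V'|\le1+x$. Therefore
$$|dv'|\le2(1+x)|v'|\,dx-dv' .$$
Let $W=(1+x)w$, so that $|w'|\le W$. Integrate the last term by parts against $w$, and include the jumps of $f_1'$ at $0$ and $t$. This gives
$$\int w\,|df_1'|\le C\sqrt D+2W(t)v_t+3\int_0^tW|v'|\,dx .$$
By (3), $|v'|\le C\sqrt D\,v-(v-1)'$. A second integration by parts gives
$$\int_0^tW|v'|\,dx\le C\sqrt D+W(t)+\int_0^t|W'|\,|v-1|\,dx .$$
In the last integral, write $|v-1|=|\sqrt v-1|(\sqrt v+1)$ and use $|W'|\le2(1+x)^2e^x\varphi$. By Cauchy–Schwarz and (3), it is at most $C\sqrt D$.

Altogether $\int w\,|df_1'|\le C\sqrt D+C(1+t)e^t\theta$. Combining this with (5), (6) and (7) proves the lemma. $\square$

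**Proposition 21.** *Every product of $k$ $a$-combs is within convex distance $C(a^2\sqrt k+a\log^{3/2}(ek))$ of $\gamma_k$.*

*Proof.* We apply Lemma 14 to the set of all $a$-combs. Consider the profiles of a nonempty open convex subset of $\mathbb R^j$. Use Lemma 20 with $L=\log(ej)$, together with Lemma 15. The profiles with $D_i\le d_0$ then contribute at most
$$Cp\Big(a^2\sqrt{j\log(1/p)}+a\sqrt{\log(ej)}\,\log(1/p)+a\Big)\le C\Big(a^2\sqrt j+a\sqrt{\log(ej)}\Big).$$

Suppose there are $s\ge1$ other profiles, and put $\tau=e^{1-(s-1)d_0}$. By Lemma 15, each of them satisfies $u_i(y)\le\tau e^{y^2/2}$. So a finite endpoint $y$ of the interval $\{u_i>r\}$ satisfies $e^{-y^2/2}\le\tau/r$. By Lemma 19, a half-line $H$ with endpoint $y$ has $|\Delta(H)|\le Cae^{-y^2/3}$. Hence
$$|\Delta(u_i)|\le Ca\int_0^1(\tau/r)^{2/3}dr\le Ca\,\tau^{2/3}.$$
These profiles together contribute at most $Cas\,\tau^{2/3}\le Ca$.

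We may therefore take $\beta_j=C(a^2\sqrt j+a\sqrt{\log(ej)})$. Summing $\beta_j/j$ over $j\le k$ completes the proof. $\square$

*Proof of Theorem 3.* Part 1 is trivial for $\sigma<1$, and part 2 is trivial for $n<4$. For $n\ge4$, part 2 follows from Lemma 18 and Proposition 21.

For part 1 with $\sigma\ge1$, write a sample of $\mathcal N(z,\Sigma)$ as $Y+\sigma G$, where $Y\sim\mathcal N(z,\Sigma-\sigma^2I)$ and $G\sim\gamma_k$ are independent. Let $X$ be the nearest lattice point. Given $Y$, the coordinates of $(X-Y)/\sigma$ are independent standard normals, each rounded to a translate of $\sigma^{-1}\mathbb Z$. By Lemma 18 and Proposition 21, the conditional laws of $X$ and $Y+\sigma G$ are within convex distance $C\,\mathcal E(k,\sigma)$. Averaging over $Y$ completes the proof. $\square$
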